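# Approximate algorithms for the integer knapsack problem with a general choice rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integer multiple-choice knapsack problem, at most one item type is chosen from each class, and a chosen type may be packed any number of times. We replace the classes by an arbitrary family of allowed sets of types, closed under taking subsets, and ask what it costs to reach $1-\varepsilon$ times the optimum. Let there be one knapsack constraint, and put $L=\log_2(1/\varepsilon)$. If the family is given by a membership test and $L$ is a fixed positive integer, then $\Theta(n^L)$ tests are necessary and sufficient for $n$ types. If the family is a matroid, then $O(nL/\varepsilon)+2^{(1/2+o(1))L^2}$ tests suffice and $2^{(1/4-o(1))L^2}$ can be necessary. We also characterize, through a parameterized selection problem, the classes of families that have a fully polynomial scheme. They include the intersection of any fixed number of matroids given by rational matrices.

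## 1. Introduction

Chandra, Hirschberg and Wong [3] gave approximation schemes for a binary and an integer multiple-choice knapsack problem. The integer problem has an unusual side condition, which restricts the types that occur in a solution and ignores how often they occur. We ask how much its approximability depends on the particular rule "one type from each class".

A *rule* is a nonempty family $\mathcal F$ of subsets of $\{1,\dots,n\}$, closed under taking subsets. Its members are called *allowed*. Given a rule and positive integers $a_i,c_i,b$, the *integer problem* is

$$\text{maximize } \sum_{i=1}^n c_ix_i\quad\text{subject to}\quad \sum_{i=1}^n a_ix_i\le b,\qquad \{i: x_i>0\}\in\mathcal F, \tag{1}$$

in non-negative integers. The *binary problem* also requires $x_i\le1$. Two main examples of rules are the independent sets of a matroid and the independent sets of a *conflict graph*.

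We write $C_0$ for the optimum, and assume $0<\varepsilon\le\frac12$. An *$\varepsilon$-algorithm* returns a feasible solution of profit at least $(1-\varepsilon)C_0$. A scheme of such algorithms is *efficient* if its time is a computable function of $\varepsilon$ times a fixed polynomial in the input length. It is *fully polynomial* if its time is polynomial in the input length and $1/\varepsilon$. A *test* asks whether a given set is allowed. Logarithms are to base 2, and $L=\log(1/\varepsilon)$.

The binary problem has been studied for many rules. For matroids, Doron-Arad, Kulik and Shachnai found an efficient scheme [6], a fully polynomial scheme in the laminar case [7], and a proof that no fully polynomial scheme exists for matroids given by tests [8]. (See [9] for the present position.) The algorithms carry over to (1) if each type is offered in several quantities, as parallel elements. For a general matroid this gives a time bound exponential in a power of $1/\varepsilon$. Pferschy and Schauer [23] gave fully polynomial schemes for chordal conflict graphs and those of bounded treewidth. For a general rule the binary problem contains the maximum independent set problem. For (1) itself, a note in [3] reports Johnson's observation that the multiple-choice rule admits a fully polynomial scheme. We know of no study of general rules.

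Our results are as follows.

(a) Every rule admits an $\varepsilon$-algorithm with $O(n^{\lceil L\rceil})$ tests, and $\Omega(n^{\lfloor L\rfloor})$ tests are necessary, for fixed $\varepsilon$ (Section 2).

(b) For matroids given by tests, the dependence on $\varepsilon$ is $2^{\Theta(L^2)}$. It is thus quasi-polynomial in $1/\varepsilon$ and cannot be made polynomial. The constant in the exponent lies between $\frac14$ and $\frac12$; we do not determine it (Section 3).

(c) A class of rules has a fully polynomial scheme exactly when a selection problem with parameter $h$ can be solved on it in time $2^{O(h)}$ times a polynomial. We deduce fully polynomial schemes for several rules whose binary problem has no approximation scheme unless $\mathrm P=\mathrm{NP}$. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, we also determine which subgraph-closed classes of conflict graphs have an efficient scheme (Section 4).

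(d) With two knapsack constraints, even matroids require $n^{\Omega(1/\varepsilon)}$ tests (Section 5).

The lower bounds on tests are unconditional. They hold for randomized algorithms that succeed with probability at least $\frac12$.

The starting point is that few types suffice, and we claim no novelty for this. The exchange behind it is that of Eisenbrand and Shmonin [11]. The loss from limiting the number of types is studied in [4, 5], and logarithmically many items also appear in the scheme of Jansen and Kraft [14]. What matters here is that the exchange introduces no new type, and therefore respects every rule.

## 2. The problem with an arbitrary rule

In this section the rule is available only through tests. Our algorithms ignore each type $i$ with $a_i>b$ or $\{i\}\notin\mathcal F$, and we assume that some type remains. The *support* of $x$ is $\{i:x_i>0\}$.

**Lemma 2.1.** *For every integer $s\ge1$, problem (1) has a feasible solution with at most $s$ types and profit greater than $(1-2^{-s})C_0$.*

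**Proof.** Let $x$ be feasible, with $m>s$ types and profit $C$. The $2^m$ sums $\sum_{i\in I}c_ix_i$, taken over subsets $I$ of the support, lie in $[0,C]$. Two of them, for sets $I\neq J$, differ by at most $C/(2^m-1)$. Remove the common elements of $I$ and $J$, and name the sets so that $\sum_I a_ix_i\ge\sum_J a_ix_i$. Then $I\ne\emptyset$.

Replace $x_i$ by $0$ on $I$ and by $2x_i$ on $J$. The weight does not increase, and the support becomes a proper subset of the old one. The profit is multiplied by at least

$$1-\frac1{2^m-1}=\frac{1-2^{-(m-1)}}{1-2^{-m}}.$$

Start from an optimal solution and repeat until at most $s$ types remain. Each $m$ occurs at most once. If any step is made, the total factor is at least the product over $m=s+1,\dots,n$, which is $(1-2^{-s})/(1-2^{-n})$. □

In particular, $C_1=\max_i c_i\lfloor b/a_i\rfloor$ satisfies

$$C_1\le C_0<2C_1. \tag{2}$$

**Algorithm AR$_\varepsilon$.** Test every set of at most $\lceil L\rceil$ types. For each allowed set, solve the ordinary integer knapsack problem on its types exactly. Return the best solution found.

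**Theorem 2.2.** (i) *For fixed $\varepsilon$, algorithm AR$_\varepsilon$ makes $O(n^{\lceil L\rceil})$ tests and runs in polynomial time.*

(ii) *Its profit exceeds $(1-\varepsilon)C_0$.*

**Proof.** Integer programs with a fixed number of variables can be solved in polynomial time [19]. This gives (i), and Lemma 2.1 gives (ii). □

All our lower bounds come from the following *selection problem*. Some of the types carry a colour in $\{0,\dots,s-1\}$. Each coloured type has a label $\ell_i\in\{0,\dots,M-1\}$ and a non-negative integer cost $g_i$. Integers $G\ge0$ and $0\le T\le s(M-1)$ are given. A set is *colourful* if it consists of one type of each colour. A *selection* is an allowed colourful set with label sum $T$ and total cost at most $G$. The task is to find a selection if one exists.

Put

$$K=s(M-1)+1,\qquad V=K(2^s-1)+T,\qquad \beta=G+1,\qquad \alpha=\beta(s+1).$$

Form an instance of (1) with the same rule by setting, for a type $i$ of colour $j$,

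$$c_i=K2^j+\ell_i,\qquad a_i=\alpha c_i+\beta+g_i,\qquad b=\alpha V+\beta s+G. \tag{3}$$

Uncoloured types get profit 1 and weight $b+1$. Powers of two are used similarly in reductions to unbounded subset sum; see [15].

**Lemma 2.3.** (i) *If at most $s$ items of coloured types, counted with repetition, have total profit $V$, then they form a colourful set with label sum $T$.*

(ii) *If a selection exists and $\varepsilon\le1/(K2^s)$, then every $\varepsilon$-algorithm for (3), integer or binary, returns a selection.*

**Proof.** (i) The labels add up to less than $K$, and $T<K$. Hence the labels add up to $T$ and the powers $2^j$ add up to $2^s-1$. Merge two equal powers into the next power for as long as possible. Each merge removes one term, and the process ends at the binary expansion of $2^s-1$, which has $s$ terms. So no merge took place.

(ii) A vector $x$ on the coloured types has weight

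$$\alpha\sum c_ix_i+\beta\sum x_i+\sum g_ix_i .$$

Since $b<\alpha(V+1)$, no feasible solution has profit above $V$. A feasible solution of profit $V$ satisfies $\beta\sum x_i+\sum g_ix_i\le\beta s+G$, so $\sum x_i\le s$. By (i) it is a colourful set with label sum $T$, and then its cost is at most $G$. Conversely, a selection is feasible and has profit $V$. Finally $V<K2^s$ gives $(1-\varepsilon)V>V-1$. □

**Lemma 2.4.** *Fix the numerical data, a rule $\mathcal F_0$, and a family $\mathcal H$ of sets outside $\mathcal F_0$. Suppose that for every $H\in\mathcal H$ the family $\mathcal F_0\cup\{H\}$ is a rule, on which a given algorithm makes at most $t$ tests and returns a solution with support $H$ with probability at least $\frac12$. Then $t\ge|\mathcal H|/2-1$.*

**Proof.** Fix the random choices and run the algorithm on $\mathcal F_0$, stopping it if it attempts more than $t$ tests. At most $t+1$ members of $\mathcal H$ are tested or returned. For every other $H$, the run on $\mathcal F_0\cup\{H\}$ is the same and fails. Averaging over the random choices gives $t+1\ge|\mathcal H|/2$. □

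**Theorem 2.5.** *Let $s=\lfloor L\rfloor$ and $n\ge s$. Every $\varepsilon$-algorithm for arbitrary rules makes at least $\frac12\lfloor n/s\rfloor^s-1$ tests on some instance with $n$ types.*

**Proof.** Give each of $s$ colours to $\lfloor n/s\rfloor$ types. Take $M=1$ and let $T$, $G$ and all costs be zero, so that $K=1$. Let $\mathcal F_0$ consist of the sets with fewer than $s$ elements, and let $\mathcal H$ consist of the colourful sets. Apply Lemmas 2.3 and 2.4. □

Thus the ratios $\frac12,\frac34,\frac78,\dots$ require $\Theta(n),\Theta(n^2),\Theta(n^3),\dots$ tests.

## 3. The problem with a matroid rule

Now let $\mathcal F$ be the family of independent sets of a matroid, again given by tests. We first round the problem. Put

$$r=\lceil L\rceil+1,\qquad \delta=\frac{\varepsilon C_1}{2r},\qquad P=\lfloor 4r/\varepsilon\rfloor .$$

A *piece* $u=(i,p)$, where $p$ is a positive integer, stands for $\lceil p\delta/c_i\rceil$ copies of type $i$. Its *value* is $p$, and its *weight* is $w(i,p)=a_i\lceil p\delta/c_i\rceil$. Note that

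$$w(i,2p)\le2w(i,p). \tag{4}$$

For a collection $I$ of pieces, $p(I)$ and $w(I)$ denote the total value and weight.

A *plan* is a sequence of at most $r$ pieces, of total weight at most $b$, whose types are distinct and form an allowed set. A plan of value $v$ yields a feasible solution of profit at least $\delta v$. By (2), $v\le P$.

**Lemma 3.1.** *For any rule, some plan has value $v$ with $\delta v>(1-\varepsilon)C_0$.*

**Proof.** Take the solution $y$ of Lemma 2.1 with $s=r$. Use the pieces $(i,\lfloor c_iy_i/\delta\rfloor)$ whose value is positive. Each has weight at most $a_iy_i$, and $\delta v>(1-\varepsilon/2)C_0-r\delta\ge(1-\varepsilon)C_0$. □

Consider a list of entries, each carrying a type, and an allowed set $A$ with $|A|<r$. To *scan the list from $A$*, set $D=A$ and read the entries in order. An entry of type $i$ is *kept*, and $i$ is added to $D$, if $|D|<r$, $i\notin D$ and $D+i$ is allowed.

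**Lemma 3.2.** *Let $B\supseteq A$ be allowed, with $|B|\le r$, and let $i\in B\setminus A$. If an entry of type $i$ is not kept, then some earlier kept entry has a type $i'\notin B-i$ such that $B-i+i'$ is allowed. (Possibly $i'=i$.)*

**Proof.** Consider $D$ at the moment the entry is read. If $|D|=r$, the augmentation property gives a suitable $i'\in D$. Otherwise $i$ lies in the closure of $D$. It does not lie in the closure of $B-i$, so some $i'\in D$ lies outside the closure of $B-i$. In both cases $i'\notin A$, because $A\subseteq B-i$. □

The next algorithm combines this exchange with the doubling used in Lemma 2.1. Each piece already chosen halves the bound on the number of candidates for the next piece.

**Algorithm MR$_\varepsilon$.**

*Step 1.* For each $p=1,\dots,P$, sort the pieces $(i,p)$ by increasing weight and scan them from $\emptyset$. Discard every type that is never kept.

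*Step 2.* Search the following tree of plans, whose root is the empty plan. Let $R$ be a node with $m<r$ pieces.

- For each $v=1,\dots,P$, list all entries $(u,I)$, where $u=(i,p)$ is a piece, $I$ is a subset of the pieces of $R$, and $p+p(I)=v$. The type of this entry is $i$.
- Sort each list by increasing $w(u)+w(I)$, breaking ties by increasing $i$. Scan it from the set of types of $R$.
- A piece $u$ *survives* if all $2^m$ entries $(u,I)$ are listed and kept. The children of $R$ are the sequences $(R,u)$ in which $u$ survives and the total weight is at most $b$.

Return the solution given by a node of greatest value.

**Theorem 3.3.** *Let $\mathcal F$ be a matroid.*

(i) *Algorithm MR$_\varepsilon$ makes $O(nL/\varepsilon)+2^{L^2/2+O(L\log L)}$ tests, as $\varepsilon\to0$. Its arithmetic operations obey the same bound with $n\log n$ in place of $n$.*

(ii) *Its profit exceeds $(1-\varepsilon)C_0$.*

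**Proof.** (i) Step 1 makes at most $nP$ tests and leaves at most $rP$ types. Since $2^r\le4/\varepsilon$, the work at one node is then polynomial in $1/\varepsilon$.

At a node of depth $m$, at most $rP$ entries are kept, and each survivor accounts for $2^m$ of them. So the node has at most $rP/2^m$ children. Put $\lambda=\log(rP)=L+O(\log L)$. The number of nodes of depth $m$ is at most

$$2^{m\lambda-m(m-1)/2}\le2^{(\lambda+1/2)^2/2}.$$

There are at most $r+1$ depths, and the bound follows.

(ii) Step 1 preserves the greatest value of a plan. Indeed, by Lemma 3.2 the pieces of a plan can be replaced, one at a time, by kept pieces of the same value and no greater weight.

Among the plans of greatest value on the remaining types, choose $Z=((i_1,p_1),(i_2,p_2),\dots)$ by the following criteria, in order: least weight, fewest pieces, and lexicographically greatest sequence $(p_1,-i_1,p_2,-i_2,\dots)$. We show that every prefix of $Z$ is a node. Lemma 3.1 then completes the proof.

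Suppose that a prefix $R$ is a node, but the next piece $u=(i,p)$ does not survive. All entries $(u,I)$ are listed, since $p+p(I)\le p(Z)\le P$. So one of them is not kept. Apply Lemma 3.2, with $B$ the set of types of $Z$. It gives an earlier entry $(u',J)$, with $u'=(i',p')$, such that

$$p'+p(J)=p+p(I),\qquad w(u')+w(J)\le w(u)+w(I), \tag{5}$$

where $i'\notin B-i$ and $B-i+i'$ is allowed.

Form $Z'$ from $Z$ by replacing $u$ with $u'$, deleting the pieces in $I\setminus J$, and doubling the value of each piece in $J\setminus I$. Its types are distinct and lie in $B-i+i'$. By (4) and (5), it has the same value as $Z$, and

$$w(Z')\le w(Z)+w(u')+w(J)-w(u)-w(I)\le w(Z).$$

So $Z'$ is a plan. The choice of $Z$ forces equality in (5), and also $I\subseteq J$.

If $J\ne I$, the first change in the sequence doubles a value, so $Z'$ is lexicographically greater than $Z$. If $J=I$, then $p'=p$ and the tie-breaking gives $i'<i$, so again $Z'$ is greater. Both cases contradict the choice of $Z$. □

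For the lower bound we hide one basis in a paving matroid. This device is due to Jensen and Korte [16], among others, and it was applied to the binary problem in [8].

Take the $sM$ types $(j,\ell)$, with colour $j$, label $\ell$ and cost zero, and let $G=0$. Let $\mathcal H_T$ be the family of colourful sets with label sum $T$. Since there are $K\le sM$ possible sums, some $T$ satisfies

$$|\mathcal H_T|\ge M^{s-1}/s. \tag{6}$$

**Lemma 3.4.** *For any $T$ and any $\mathcal H'\subseteq\mathcal H_T$, the sets of at most $s$ types that are not in $\mathcal H'$ form a matroid.*

**Proof.** Only the augmentation of a set $X$ of size $s-1$ from an allowed set $Y$ of size $s$ needs checking. If $X\subset Y$, use $Y$ itself. Otherwise there are distinct $y,y'\in Y\setminus X$. If both $X+y$ and $X+y'$ were in $\mathcal H_T$, then $y$ and $y'$ would have the same colour and label, which is impossible. □

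**Theorem 3.5.** *As $\varepsilon\to0$, every $\varepsilon$-algorithm for matroid rules makes at least $2^{L^2/4-O(L\log L)}$ tests on some instance with at most $\varepsilon^{-1/2}$ types.*

**Proof.** Take $s=\lfloor L/2\rfloor$ and $M=\lfloor2^{L/2}/s\rfloor$. Then $K2^s\le sM2^s\le1/\varepsilon$. Choose $T$ as in (6), and let $\mathcal F_0$ be the matroid of Lemma 3.4 with $\mathcal H'=\mathcal H_T$. For each $H\in\mathcal H_T$, the family $\mathcal F_0\cup\{H\}$ is a matroid whose only selection is $H$. Lemmas 2.3 and 2.4 apply, and

$$\log|\mathcal H_T|\ge(s-1)\log M-\log s=L^2/4-O(L\log L).\qquad\square$$

If the program performing the tests may be inspected, the obstacle can still be described exactly.

**Corollary 3.6.** *For matroids whose test is given as a Boolean circuit, problem (1) has a fully polynomial scheme if and only if satisfiability of circuits with $m$ inputs and size $N$ can be decided in time $2^{O(\sqrt m)}N^{O(1)}$.*

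**Proof.** Suppose satisfiability can be decided in this time. After Step 1, a plan is described by $O(L^2)$ bits. A circuit of size polynomial in the input length and $1/\varepsilon$ checks that the bits describe a plan of value at least $v$. Trying each $v\le P$ and fixing the bits one at a time, we find a best plan in fully polynomial time.

Conversely, given a circuit, put $t=\lceil\sqrt m\rceil$, $s=2t$, $M=2^t$ and $T=t(M-1)$. The labels of the first $t$ colours encode an input to the circuit. Every choice of these labels extends to a member of $\mathcal H_T$, by using the complementary labels on the other colours. Let $\mathcal H'$ consist of the members whose input is rejected. The matroid of Lemma 3.4 has a test circuit of size $2^{O(t)}N^{O(1)}$, and it has a selection exactly when the given circuit is satisfiable. Apply Lemma 2.3 with $\varepsilon=1/(K2^s)=2^{-O(t)}$. □

## 4. The problem with an explicit rule

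We now ask which classes of rules, described for instance by graphs or matrices, admit faster schemes. Say that a selection problem has *order $h$* if $s\le h$ and $M\le2^h$. Lemma 2.3 reduces selection to (1), and we shall construct a reduction in the other direction.

Guessing the value of every piece in a plan would cost $2^{\Theta(L^2)}$. We show instead that all the multiplicities can be guessed with $O(L)$ bits. Put

$$\theta=\varepsilon C_1/3,\qquad \eta=\varepsilon\theta/3,\qquad \bar c_i=\lfloor c_i/\eta\rfloor,\qquad Q=\lceil18/\varepsilon^2\rceil .$$

By (2), $C_0/\eta<Q$. Call a type *large* if $c_i\ge\theta$, and *small* otherwise. The next lemma replaces the small types by a single one, as in [3]. It treats the large types by a counting argument of the kind used by Klein [18].

**Lemma 4.1.** *For any rule, there is a feasible solution $y$ with at most one small type such that $\prod_{i\text{ large}}(y_i+1)\le Q$, and such that the integer*

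$$T=\sum_{i\text{ large}}\bar c_iy_i+\sum_{i\text{ small}}\lfloor c_iy_i/\eta\rfloor$$

*satisfies $T<Q$ and $\eta T>(1-\varepsilon)C_0$.*

**Proof.** Let $x$ be optimal. If it uses small types, give their total weight to the one among them with the greatest ratio $c_i/a_i$, and take as many copies as fit. This loses less than $\theta$.

Consider the non-negative integer vectors on the large types of the support of $x$ that have the same $\bar c$-value as the large part of $x$. Among those of least weight, let $z$ be lexicographically greatest. Use $z$ as the large part of $y$. Then $y$ is feasible, so $T\le C_0/\eta<Q$.

Suppose that distinct integer vectors $0\le u,v\le z$ have equal $\bar c$-value. Then $z+u-v$ and $z-u+v$ are both among the vectors considered. Their average weight is that of $z$, so both have least weight. One of them is lexicographically greater than $z$, a contradiction. Hence the $\prod(z_i+1)$ vectors below $z$ have distinct $\bar c$-values, all in $\{0,\dots,Q-1\}$.

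Finally, $\eta\bar c_i\ge(1-\varepsilon/3)c_i$ for large $i$. Therefore $\eta T\ge(1-\varepsilon/3)C_0-\theta-\eta>(1-\varepsilon)C_0$. □

We use colour coding [1] in the following form [22]. For $n\ge2$ and any $t$, one can construct in time $2^{O(t)}n\log n$ a *perfect family* of $2^{O(t)}\log n$ colourings of $\{1,\dots,n\}$ with $t$ colours. This means that every set of at most $t$ elements receives distinct colours in some member of the family.

**Algorithm SR$_\varepsilon$.** Let $h=\lceil\log Q\rceil+1$. Try all combinations of:

- a number $s\le h$ and a colouring from a perfect family with $s$ colours;
- a quota $p\in\{1,\dots,Q-1\}$ for at most one colour, and a multiplicity $m_j\ge1$ for every other colour $j$, with $\prod(m_j+1)\le Q$;
- a target $T<Q$.

If the colour of type $i$ has multiplicity $m_j$, put $z_i=m_j$ and $\ell_i=m_j\bar c_i$. If its colour has the quota, put $z_i=\lceil p\eta/c_i\rceil$ and $\ell_i=p$. Uncolour the types with $\ell_i\ge Q$. Solve the selection problem with $M=Q$, $g_i=a_iz_i$ and $G=b$.

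From a selection with the greatest target, return $z_i$ copies of each selected type $i$.

**Theorem 4.2.** (i) *Algorithm SR$_\varepsilon$ solves $\varepsilon^{-O(1)}\log n$ selection problems of order $O(L)$ on the given rule. Its other work is fully polynomial, and its profit exceeds $(1-\varepsilon)C_0$.*

(ii) *On any class of rules, problem (1) has a fully polynomial scheme if and only if selection problems of order $h$ can be solved in time $2^{O(h)}$ times a polynomial. It has an efficient scheme if and only if this holds with some computable function of $h$ in place of $2^{O(h)}$.*

(iii) *If the binary problem has a fully polynomial (or efficient) scheme on a class of rules, then so has the integer problem.*

**Proof.** (i) Each admissible sequence of multiplicities satisfies $1\le Q^2\prod(m_j+1)^{-2}$. Summing over all sequences shows that their number is at most

$$Q^2\sum_{t\ge0}(\pi^2/6-1)^t<3Q^2 .$$

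This gives the bound on the number of calls.

Since $c_iz_i\ge\eta\ell_i$, a selection with target $T$ gives a feasible solution of profit at least $\eta T$. The solution $y$ of Lemma 4.1 has at most $h$ types. Omit its small type if $\lfloor c_iy_i/\eta\rfloor=0$. The remaining support is colourful under one of the colourings tried. Take the multiplicities from $y$, and take $\lfloor c_iy_i/\eta\rfloor$ as the quota for the small type, if present. This support is then a selection with the target $T$ of the lemma.

(ii) One direction is (i). For the other, a problem of order $h$ has $K2^s\le h4^h\le8^h$, so Lemma 2.3 applies with $\varepsilon=8^{-h}$.

(iii) Lemma 2.3 also solves selection problems by means of the binary problem. Now use (i). □

Part (iii) needs no closure property of the class, since both reductions leave the rule unchanged. The next theorem shows that its converse fails unless $\mathrm P=\mathrm{NP}$.

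**Theorem 4.3.** *Suppose a set is allowed when it is independent in each of $q$ matroids and in a conflict graph. Let the matroids be given by matrices, all over the rationals or all over one fixed finite field. Let the graph be given with an orientation of out-degree at most $d$. Then (1) has a deterministic $\varepsilon$-algorithm whose time is $(1/\varepsilon)^{O(q+d+1)}$ times a polynomial in the input length.*

**Proof.** By Theorem 4.2(i), it suffices to solve selection problems in time $2^{O((q+d+1)h)}$ times a polynomial. Let $S$ be a selection. We combine three known devices.

First we remove the graph, following [20]. The set $S$ and its out-neighbours comprise at most $(d+1)s$ types. Take a perfect family with that many auxiliary colours. For each colouring and each set of auxiliary colours, let $W$ be the set of types having those colours. Retain the members of $W$ that have no out-neighbour in $W$. The retained set is independent in the graph, and for some choice it contains $S$. We treat each retained set separately.

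Next we reduce each matrix to $s$ rows, following [13]. Pad the matrices to a common number $\rho$ of rows. Regard column $i$ as a polynomial $f_i$ of degree less than $\rho$, and replace it by

$$(f_i(z),f_i(z^2),\dots,f_i(z^s))^{\mathsf T}.$$

Dependent columns stay dependent for every $z$. For $s$ independent columns the determinant is a nonzero polynomial in $z$, of degree at most $\rho s^2$. To see this, use column operations to make the degrees $d_1<\dots<d_s$ distinct. The diagonal term then has degree $\sum_j jd_j$, which exceeds the degree of every other term.

We try $q\rho s^2+1$ values of $z$, extending a finite field if necessary. Call a colourful set *accepted* if the product of its $q$ determinants is nonzero. Accepted sets are allowed, and $S$ is accepted for some value of $z$.

Finally we use representative families [12, 21]. For a set $X$ with one type from each of the first $j$ colours, let $\varphi(X)$ be the tensor product of its $q$ vectors of $j\times j$ minors. This vector has at most $2^{qs}$ coordinates. For a fixed choice $Y$ from the remaining colours, Laplace expansion shows that the product of the determinants of $X\cup Y$ is linear in $\varphi(X)$.

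For $j=1,\dots,s$, extend the stored sets by a type of the next colour in all ways, starting from the empty set. For each label sum, read the resulting sets by increasing cost. Store a set if its vector is outside the span of those already stored for this $j$ and this sum. At most $2^{qs}$ sets are stored for each $j$ and sum.

If $X$ is not stored and $X\cup Y$ is accepted, then by linearity $X'\cup Y$ is accepted for some stored $X'$ with the same label sum and no greater cost. By induction on $j$, a selection is found. □

**Remark.** The theorem covers any fixed number of overlapping multiple-choice classifications, together with a planar conflict graph. With three classifications the binary problem already contains three-dimensional matching. That problem is MAX SNP-hard [17], and so has no approximation scheme unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.4.** *Let $\mathcal G$ be a class of conflict graphs closed under taking subgraphs.*

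(i) *If some complete bipartite graph $K_{t,t}$ is not in $\mathcal G$, then (1) has a scheme on $\mathcal G$ whose time is $2^{O(L^2\log(2L))}$ times a polynomial. The constant in the exponent depends on $t$.*

(ii) *Otherwise (1) has no efficient scheme on $\mathcal G$, unless $\mathrm{FPT}=\mathrm W[1]$.*

**Proof.** (i) We use the plans of Section 3 and a branching familiar from domination problems [24]. Write $N[Y]$ for the set $Y$ together with its neighbours.

Given a list $\Lambda$ of types and an integer $m\ge0$, mark the first $mt+1$ members of $\Lambda$, or all members if there are fewer. If $m>0$, then for each vertex $y$ adjacent to at least $t$ of these members, recurse on $\Lambda\setminus N[y]$ with $m-1$. Any $t$ vertices have fewer than $t$ common neighbours, so there are at most $t\binom{mt+1}{t}$ recursive calls.

We claim that if $|Y|\le m$, then the first member of $\Lambda$ outside $N[Y]$ is marked. If it is not among the first $mt+1$ members, these all lie in $N[Y]$. Some $y\in Y$ then has at least $t+1$ of them in $N[y]$, and is adjacent to at least $t$. The claim follows by induction, applied to $Y-y$.

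Run this procedure with $m=r-1$ for each $p\le P$, with the types sorted by $w(i,p)$. In all, $2^{O(r\log r)}$ pieces are marked. By the claim, each piece of a plan can in turn be replaced by a marked piece of the same value and no greater weight. Enumerate all plans made of marked pieces, and apply Lemma 3.1.

(ii) Here $\mathcal G$ contains every bipartite graph. Given a graph $\Gamma$ and an integer $\kappa$, create types $(v,j,0)$ and $(v,j,1)$ for each vertex $v$ and $1\le j\le\kappa$. The last two coordinates form the colour. Put $(u,j,0)$ in conflict with $(v,j',1)$ if $j=j'$ and $u\ne v$, or if $j\ne j'$ and $uv$ is not an edge of $\Gamma$.

An allowed colourful set exists exactly when $\Gamma$ has a clique of size $\kappa$. By Lemma 2.3, with $M=1$ and zero costs, an $\varepsilon$-algorithm with $\varepsilon=4^{-\kappa}$ decides this. The clique problem is $\mathrm W[1]$-complete [10]. □

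## 5. The multi-dimensional problem

Finally, let (1) have $k$ knapsack constraints. The coefficients are non-negative, and every type has positive weight in some constraint. An approximation scheme still exists for every rule, but the logarithmic exponent is lost, even for matroids.

**Theorem 5.1.** *Fix $k\ge2$ and $\varepsilon<\frac12$.*

(i) *For arbitrary rules there is a polynomial-time $\varepsilon$-algorithm making $O(n^{\lceil k/\varepsilon\rceil})$ tests.*

(ii) *For matroid rules, every $\varepsilon$-algorithm makes $\Omega(n^{\lceil1/\varepsilon\rceil-2})$ tests in the worst case.*

**Proof.** (i) We apply the argument of [3, Section 4] inside the support of an optimal solution. Put $m=\lceil k/\varepsilon\rceil-k$. If that solution has more than $m$ items, keep its $m$ most profitable items, and let $\hat c$ be the least profit among them. Solve the linear relaxation for the remaining capacity, on the types of the remaining items. An optimal vertex has at most $k$ nonzero coordinates, so rounding it down loses at most $k\hat c$.

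The resulting profit $C$ satisfies $C\ge m\hat c$ and $C_0\le C+k\hat c$. Hence $C/C_0\ge m/(m+k)\ge1-\varepsilon$. So $m+k$ types always suffice, and we proceed as in AR$_\varepsilon$.

(ii) It suffices to treat $k=2$. Take $s=\lceil1/\varepsilon\rceil-1$, $M=\lfloor n/s\rfloor$, and $T$ as in (6). Use the matroids $\mathcal F_0\cup\{H\}$ from the proof of Theorem 3.5, with any leftover types as loops. For a type $i$ of colour $j$, put $e_i=K2^j+\ell_i$, and let $E=K2^s$. Give every type profit 1, and impose

$$\sum(E+e_i)x_i\le sE+V,\qquad \sum(E-e_i)x_i\le sE-V .$$

Adding the constraints gives $\sum x_i\le s$, and equality forces $\sum e_ix_i=V$. By Lemma 2.3(i), the only feasible solution of profit $s$ is $H$. Since $s-1<(1-\varepsilon)s$, the algorithm must return $H$. Lemma 2.4 and (6) now give $\Omega(n^{s-1})$ tests. □
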